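# Attackability Bounds for Evasion Attack: A Short Proof of a Corrected Weak Submodularity Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Wang et al. (KDD 2020) bounds the submodularity ratio of a discrete attack objective in terms of two curvature parameters $m\le M$ of the classifier. We show that the theorem is false as printed, both for $m>0$ and for $m\le0$, and give a short proof of a corrected version.

When the attributes range over an interval and $m>0$, we obtain the printed constant $m/M$ from one sum in which the gradient cancels. For binary attributes, the same sum gives submodularity up to an additive error $k(M-m)/2$, where $k$ bounds the number of attributes involved. For attributes in $[0,1]$ and $m\le0$, we recover the printed formula with its gradient replaced by the inward gradient at the current solution. This requires that gradient to be nonzero with entries at most $M$, and $(k-1)|m|\ge1/2$. Examples show that none of these corrections can simply be dropped.

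## 1 INTRODUCTION

An evasion attack on discrete data flips a few attributes of an input to raise the score of a target class. Greedy search is a natural way to choose the attributes, and its quality is governed by the submodularity ratio of the attack objective. Theorem 1 of Wang et al. [15] asserts that two-sided curvature bounds on the classifier keep this ratio away from zero. We ask two questions about it:

- **Under which assumptions are its bounds true?**
- **How little is needed to prove them?**

The printed statement cannot be proved at full strength, because it has counterexamples. Our contributions are as follows.

- **A short proof of a corrected theorem (Theorem 1).** We move one coordinate at a time a fraction $t$ of the way to a better solution, and add up the gains. For interval-valued attributes and $m>0$, the choice $t=m/M$ gives the ratio $m/M$. For binary attributes, $t=1$ gives an additive bound. A few more lines treat $m\le0$ on $[0,1]$, assuming a nonzero inward gradient with entries at most $M$.
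- **Counterexamples (Theorem 2).** With binary attributes, the ratio can be zero while $m/M$ is arbitrarily close to one. The printed bound for $m\le0$ fails even after relaxation to $[0,1]$.
- **Greedy guarantees (Theorem 3).** The same sum analyzes greedy search and a variant guided by signed gradients. The guarantee is multiplicative on $[0,1]$ when $m>0$, and has an additive loss otherwise.

## 2 RELATED WORK

Das and Kempe [3] introduced the submodularity ratio to extend the greedy analysis of Nemhauser, Wolsey and Fisher [12]. Lei et al. [11] applied submodularity to discrete attacks on restricted classes of networks. Wang et al. [15] aimed at general classifiers; the version of their paper that we worked from contains no proof of its Theorem 1. Later work by Bao et al. [2] relaxes the binary indicators to $[0,1]$ in its analysis. We use that relaxation but make no claim about the results of [2].

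The closest result is that of Elenberg et al. [4], who prove the ratio $m/M$ for unconstrained real variables and $m>0$. The established argument estimates the numerator and denominator separately against a squared gradient norm. It uses stationarity on the current support and maximizes a quadratic upper model. Constraints complicate both steps. Gurumoorthy et al. [8] need an extra lemma on the signs of the gradient to handle nonnegative variables, and the recent proof of Agrawal et al. [1] also solves a constrained quadratic problem.

Our proof for $m>0$ needs no stationarity or KKT condition, no quadratic maximization and no gradient norm. It treats $\mathbb R$, $[0,\infty)$ and $[0,1]$ at once. This is the sense in which it is simpler than the earlier proofs we know.

The ingredients have precedents. Comparing coordinate steps with a point between the iterate and the optimum is a device from the analysis of coordinate descent; see Richtárik and Takáč [13, Section 3.2] and [14, Lemma 16]. As we recall, steps scaled by $m/M$ also occur in the exchange arguments of Fujii and Soma [7] and Fujii [6]. The step-size idea goes back further, to methods of Frank–Wolfe type [5]. Additive approximate submodularity appears in Krause and Cevher [10]. Our first counterexample uses the classical trick of changing curvature by terms that vanish at binary points [9].

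## 3 ATTACKABILITY ANALYSIS

Let $H=\{1,\dots,N\}$ index the attribute values, let $b\in\{0,1\}^H$ encode the original input, and let $f_y$ be the score of the target class. Put
$$F(z)=f_y\big(b+(\mathbf 1-2b)\odot z\big),$$
so that $z_j=1$ flips attribute $j$. This change of variables preserves distances and changes gradient entries only in sign.

Let $D$ be either $\{0,1\}$ or a closed interval of positive length containing $0$. For $S\subseteq H$, define the monotone set function
$$g(S)=\max\{F(z):z\in D^H,\ \operatorname{supp}z\subseteq S\}.\tag{1}$$
The objective of [15] is the case $D=\{0,1\}$. The case $D=[0,1]$ is its relaxation, whose solutions may be fractional.

### 3.1 Weak Submodularity from Coordinate Steps

**Definition 1.** Let $\Omega_k$ consist of the pairs $(x,w)$ of points of $D^H$ such that each of $x$, $w$ and $w-x$ has at most $k$ nonzero entries. For $m\in\mathbb R$ and $M>0$, a continuously differentiable $F$ is *$(m,M)$-bounded on $\Omega_k$* if every such pair satisfies
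$$-\frac M2\|w-x\|_2^2\le F(w)-F(x)-\langle\nabla F(x),w-x\rangle\le-\frac m2\|w-x\|_2^2.\tag{2}$$

We take $k\ge1$, so (2) forces $m\le M$. The maximum in (1) is attained when $D$ is bounded. We use unbounded $D$ only when $m>0$ and $|S|\le k$, where attainment follows from the upper bound in (2) at $x=0$.

**Definition 2.** For disjoint $S,A\subseteq H$ with $|S\cup A|\le k$, write
$$\Delta=g(S\cup A)-g(S),\qquad\Delta_j=g(S\cup\{j\})-g(S).$$
If $\Delta>0$, put $\gamma(S,A)=\sum_{j\in A}\Delta_j/\Delta$. The *submodularity ratio $\gamma_k$ on $\Omega_k$* is the minimum over these pairs.

The restriction $|S\cup A|\le k$ keeps us within the region on which (2) is assumed. Our counterexamples have $N=k$, so they do not depend on it.

In this notation, Theorem 1 of [15] claims that for $D=\{0,1\}$,
$$\gamma_k\ge\frac mM\quad(m>0),\qquad\gamma_k\ge\frac1{2M\psi(v)}\quad(m\le0),\qquad\psi(v)=1+\frac{k^2|m|}{2\|v\|_2^2}.\tag{3}$$
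Here $v$ is $\nabla F(0)$ restricted to the attributes on which the two compared modifications differ. The corrected statement follows.

**Theorem 1.** *Let $F$ be $(m,M)$-bounded on $\Omega_k$. Let $S,A$ be disjoint, with $|S\cup A|\le k$ and $\Delta>0$, and let $x$ attain $g(S)$.*

**(a)** *If $D$ is an interval and $m>0$, then $\gamma(S,A)\ge m/M$. Hence $\gamma_k\ge m/M$.*

**(b)** *If $D=\{0,1\}$, then for either sign of $m$,*
$$\sum_{j\in A}\Delta_j\ge\Delta-\frac{k(M-m)}2.$$
*In particular, $\gamma(S,A)\ge m/M$ whenever $\Delta\ge kM/2$.*

**(c)** *Let $D=[0,1]$ and $m\le0$. Define the inward gradient $u\in\mathbb R^A$ by $u_j=\max\{\partial_jF(x),0\}$. If $0<\|u\|_\infty\le M$, then*
$$\gamma(S,A)\ge\frac{\|u\|_2^2}{M\,(2\|u\|_1+k|m|)}.$$
*If also $(k-1)|m|\ge\frac12$, this is at least $1/(2M\psi(u))$.*

*Proof.* Let $w$ attain $g(S\cup A)$, and put $d=w-x$ and $r=\nabla F(x)$. If $x_j+s\in D$ and $|S\cup\{j\}|\le k$, then $x+se_j$ is feasible for $S\cup\{j\}$. So (2) gives
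$$\Delta_j\ge r_js-\frac M2s^2\tag{4}$$
and
$$\Delta\le\langle r,d\rangle-\frac m2\|d\|_2^2.\tag{5}$$

Take any $t\in(0,1]$ if $D$ is an interval, and $t=1$ if $D=\{0,1\}$. Then $x_j+td_j=(1-t)x_j+tw_j\in D$. Sum (4) with $s=td_j$ over **all** $j\in S\cup A$, noting that $\Delta_j=0$ for $j\in S$, and apply (5):
$$\boxed{\ \sum_{j\in A}\Delta_j\ \ge\ t\langle r,d\rangle-\frac{Mt^2}2\|d\|_2^2\ \ge\ t\Delta-\frac t2(tM-m)\|d\|_2^2.\ }\tag{6}$$

For (a), take $t=m/M$. For (b), take $t=1$ and use $\|d\|_2^2\le k$.

For (c), take $s=u_j/M\in[0,1]$ in (4) to get $\sum_{j\in A}\Delta_j\ge\|u\|_2^2/(2M)$. For $j\in S$, taking $s=td_j$ in (4), dividing by $t$ and letting $t\downarrow0$ gives $r_jd_j\le0$. For $j\in A$ we have $d_j\in[0,1]$, so $r_jd_j\le u_j$. Thus (5) gives $\Delta\le\|u\|_1+k|m|/2$, which proves the first bound. Finally, $u_j\le u_j^2+\frac14$ and $(k-1)|m|\ge\frac12$ give
$$\|u\|_1+\frac{k|m|}2\le\|u\|_2^2+\frac k4+\frac{k|m|}2\le\|u\|_2^2+\frac{k^2|m|}2=\psi(u)\|u\|_2^2.\qquad\square$$

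**Remark 1.** Condition (2) survives increasing $M$ and decreasing $m$. So if $k\ge2$ and $u\ne0$, the numerical conditions in (c) can always be met by weakening the constants.

**Remark 2.** The lower bound in (2) is needed only for pairs that differ in one coordinate $j$ and are supported in $S\cup\{j\}$. We may therefore take $M$ to be the smoothness constant for those pairs alone. With $D=\mathbb R$, part (a) then gives Theorem 1 of [4] in its sharper, coordinatewise form.

### 3.2 Limits of the Attackability Conditions

The classifiers in the next theorem satisfy (2) on all of $\mathbb R^N$, have $F(0)=0$, and map the unit cube into $[0,1]$. They fit the model of [15] with $b=0$ and one attribute per feature, embedded as the scalar $1$.

**Theorem 2.** *Both bounds in (3) are false. More precisely:*

1. *For $D=\{0,1\}$, one can have $\gamma_2=0$ with $m>0$ and $m/M$ arbitrarily close to $1$.*
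2. *For both $D=\{0,1\}$ and $D=[0,1]$, one can have $\gamma_3=0$ with $(m,M)=(-1,1)$ and every entry of $\nabla F(0)$ in $(0,M]$.*
3. *The conclusion $\gamma(S,A)\ge1/(2M\psi(u))$ of Theorem 1(c) can fail if either $(k-1)|m|\ge\frac12$ or $\|u\|_\infty\le M$ is omitted.*

*Proof.* (1) For $0<\varepsilon<1$, let
$$F(z)=\tfrac12z_1(1-z_1)+\tfrac12z_2(1-z_2)+\varepsilon z_1z_2.$$
The Hessian has eigenvalues $-1\pm\varepsilon$, so $F$ is $(1-\varepsilon,1+\varepsilon)$-bounded. At binary points $F=\varepsilon z_1z_2$. For $S=\emptyset$ and $A=\{1,2\}$ we get $\Delta_1=\Delta_2=0$ and $\Delta=\varepsilon$.

(2) Let
$$6F(z)=3z_1z_2+(z_1+z_2)(1-2z_3)+5z_3.$$
The absolute row sums of the Hessian are at most $5/6$, so $F$ is $(-1,1)$-bounded. Since $F$ is affine in each variable, both choices of $D$ give the same $g$. The values of $6F$ at the vertices are:

| $(z_1,z_2)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
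|---|---|---|---|---|
| $z_3=0$ | 0 | 1 | 1 | 5 |
| $z_3=1$ | 5 | 4 | 4 | 6 |

For $S=\{3\}$ and $A=\{1,2\}$ we get $\Delta_1=\Delta_2=0$ and $\Delta=1/6$. But $\nabla F(0)=(1,1,5)/6$, so (3) promises a positive ratio for every nonempty choice of entries of $v$. Evaluating the gradient at $x=e_3$ does not help, since $\nabla F(x)=(-1,-1,5)/6$ also has no zero entry. One must take its positive part on $A$ as well, which gives $u=0$.

(3) Take $D=[0,1]$, $k=2$, $S=\emptyset$ and $A=\{1,2\}$.

The function $F=(z_1+z_2)/3-(z_1-z_2)^2/6$ is $(0,\frac23)$-bounded and has $u=(\frac13,\frac13)$. Here $\Delta_1=\Delta_2=\frac16$ and $\Delta=\frac23$. The ratio is $\frac12$, while $1/(2M\psi(u))=\frac34$.

The function $F=(z_1+z_2)/2$ is $(-\frac12,\frac1{12})$-bounded, so $(k-1)|m|=\frac12$. Its ratio is $1$, while $\psi(u)=3$ and $1/(2M\psi(u))=2$. $\square$

**Remark 3 (sharpness).** Given $m\le M$, take $N=k$ large enough that $M'=M-(M-m)/k>0$, and let
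$$F(z)=a\sum_jz_j-\frac M2\|z\|_2^2+\frac{M-m}{2k}\Big(\sum_jz_j\Big)^2.$$
This function is $(m,M)$-bounded and has coordinatewise smoothness constant $M'$. By Cauchy–Schwarz, $F(z)\le\sum_j(az_j-mz_j^2/2)$, with equality when all coordinates agree. So for $S=\emptyset$ and $A=H$,
$$\sum_j\Delta_j=k\max_{s\in D}\Big(as-\frac{M'}2s^2\Big),\qquad\Delta=k\max_{s\in D}\Big(as-\frac m2s^2\Big).$$
Choose $a=m$ and $D=[0,1]$ for part (a) of Theorem 1, and $a=M'$ for parts (b) and (c). In each part, the first bound becomes an equality with $M'$ in place of $M$. The coordinatewise bounds of Remark 2 are thus attained, and $M'\to M$ as $k\to\infty$.

## 4 APPROXIMATION QUALITY OF GREEDY AND GRADIENT-GUIDED SEARCH

Fix a budget $1\le K\le N$. Start from $S=\emptyset$ and repeat the following $K$ times:

1. Find $x$ attaining $g(S)$, and an index $p\notin S$ maximizing $\partial_pF(x)$.
2. Choose any candidate set $C\subseteq H\setminus S$ containing $p$.
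3. Add to $S$ the candidate with the largest marginal gain.

Taking $C=H\setminus S$ gives the forward stepwise search (FSGS) of [15]. A short candidate list gives a variant of their gradient-guided search (OMPGS). Our variant ranks derivatives by signed value, as in [8], whereas OMPGS ranks them by magnitude. We assume that $g$ is evaluated exactly and make no claim about the cost of doing so.

**Theorem 3.** *Let $F(0)=0$, let $F$ be $(m,M)$-bounded on $\Omega_{2K}$, and put $g^{OPT}=\max_{|O|\le K}g(O)$. Suppose that either $D=[0,1]$ and $t\in(0,1]$, or $D=\{0,1\}$ and $t=1$. Then the output $S_K$ satisfies*
$$g(S_K)\ge(1-e^{-t})\big(g^{OPT}-K\max\{tM-m,0\}\big).$$
*In particular, $g(S_K)\ge(1-e^{-m/M})g^{OPT}$ if $D=[0,1]$ and $m>0$.*

*Proof.* Put $V=g^{OPT}-K\max\{tM-m,0\}$. Since $g\ge0$, we may assume $V\ge0$. Consider a step from $S$ with gain $\delta\ge0$. Let $O$ be optimal and $A=O\setminus S$. We use (4)–(6) with $k=2K$; their derivation did not need $\Delta>0$.

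The middle expression in (6) is the sum over $j\in S\cup A$ of $r_js_j-Ms_j^2/2$, where $s_j=td_j$. For $j\in S$, this term is at most $0$ by (4). For $j\in A$, we have $s_j\in D$ and $s_j\ge0$, so
$$r_js_j-\frac M2s_j^2\le r_ps_j-\frac M2s_j^2\le\Delta_p\le\delta.$$
Now $|A|\le K$, $\|d\|_2^2\le2K$ and $\Delta\ge g^{OPT}-g(S)$. Hence (6) gives $K\delta\ge t(V-g(S))$. Iterating as in [12],
$$V-g(S_K)\le(1-t/K)^KV\le e^{-t}V.\qquad\square$$

## 5 CONCLUSION

Curvature bounds alone do not give a binary attack objective a positive submodularity ratio, so Theorem 1 of [15] needs correction. For binary attributes, they give an additive bound that is asymptotically sharp. After relaxation to an interval, the printed ratio $m/M$ holds for every $m>0$. Both facts are instances of inequality (6). For $m\le0$, the printed formula holds on $[0,1]$ with the inward gradient, under the conditions of Theorem 1(c).
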